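# DC Optimization Problems with a Thin Set of Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a difference $g-h$ of convex functions over a closed convex set in a locally convex space, where $h$ is a maximum of affine functions whose slopes form a bounded set $V$. For finite $V$, the objective is known to be constant on each connected component of the stationary set. We determine how large $V$ may be for this to hold for every $g$ and every constraint set. If $V$ lies in an affine space of dimension $n\ge3$, the threshold for its packing dimension is $n/(n-1)$. The threshold for its Hausdorff dimension is $5/4$ when $n=3$ and $1$ when $n\ge4$. Constancy can fail at each threshold. We also prove that the stationary values have Hausdorff dimension at most $nd/(n+d)$, where $d$ is the packing dimension of $V$, and that this bound is sharp.

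**Mathematics Subject Classification.** 90C26, 26B25, 58K05, 28A78.

**Key Words.** Difference of convex functions, stationary set, slope set, $\varepsilon$-subdifferential, Morse–Sard theorem, Hausdorff dimension, packing dimension.

## 1 Introduction

A function need not be constant on a connected set of its critical points. Whitney's construction [15] gives a counterexample of class $C^2$ on $\mathbb R^3$, and such a function is a difference of two convex functions (a *DC function*). Structured optimization problems behave better. Luo and Tseng [8] showed that a quadratic program has finitely many stationary values, and Cui and Pang [3] obtained results of this type for piecewise programs.

Huong, Huyen, and Yen [6] studied the minimization of $f=g-h$ over a closed convex subset $C$ of a locally convex space, where $h$ is a maximum of finitely many affine functions on its domain. Under mild assumptions, the local solutions are then exactly the stationary points [6, Theorem 3.3], and $f$ is constant on each connected component of the set they form [6, Theorems 4.5 and 4.6]. No smoothness or polyhedrality is required of $g$ or $C$. This suggests the following question.

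*How many affine pieces can $h$ have before the constancy fails for some $g$ and $C$?*

The closest results belong to Morse–Sard theory. Pavlica and Zajíček [11], completing a sketch of Landis, proved that a DC function on $\mathbb R^2$ maps the zeros of its derivative to a null set. Rataj and Zajíček [13, Lemma 3.2] extended this to Clarke critical points lying on a DC surface of dimension one or two in $\mathbb R^n$. Norton [10] treated fractal critical sets: a function of class $C^{1,\theta}$ maps a critical set of Hausdorff dimension less than $1+\theta$ to a null set. Barbet et al. [2] obtained Sard theorems for selections of sufficiently smooth families. These results do not cover a general DC function on a fractal set in $\mathbb R^n$, $n\ge3$, where Lipschitz continuity handles only dimensions below $1$. We have not found the question above in the literature.

We measure the pieces of $h$ by the dimension of the set $V$ of their slopes. Let $V$ be bounded and contained in an $n$-dimensional affine space. Constancy holds for all $g$ and $C$ if either dimension of $V$ is strictly below the value in the table, and it can fail at that value.

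| | $n\le2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| packing dimension of $V$ | no restriction | $3/2$ | $n/(n-1)$ |
| Hausdorff dimension of $V$ | no restriction | $5/4$ | $1$ |

The column $n\le2$ is essentially known, and sufficiency below the value $1$ is elementary. Our main contributions are two Morse–Sard theorems for arbitrary DC functions (Theorems 3.2 and 3.3), their consequences for DC problems (Theorems 4.2 and 4.3), and the matching examples (Theorems 5.3 and 5.4).

Several ideas are borrowed. The passage to the space of slopes is Toland's duality [14]. Lemma 3.1 is modeled on coverings by Macbeath regions [4]. Comparing primal and polar volumes is familiar from polytope approximation [1], and counting sections of a convex function is familiar from Monge–Ampère theory [9]. The examples adapt Whitney's nested construction [15] to boxes of varying shape.

Section 2 fixes the notation. Section 3 estimates critical values of DC functions on $\mathbb R^n$, and Section 4 applies the estimates to DC problems. Section 5 proves sharpness, and Section 6 contains final comments.

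## 2 Preliminaries

### 2.1 DC problems and slope sets

Let $X$ be a locally convex Hausdorff topological vector space with dual $X^*$. Let $g,h$ be proper lower semicontinuous convex functions on $X$, and let $C$ be a closed convex set meeting $\operatorname{dom}g$. Consider the problem
$$\text{Minimize }\ f(x):=g(x)-h(x),\quad x\in C.\tag{2.1}$$
Put $g_C=g+\delta_C$, where $\delta_C$ is the indicator function, and $D=\operatorname{dom}g\cap\operatorname{dom}h\cap C$. As in [6], a point $x\in D$ is *stationary* if $\partial h(x)\subset\partial g_C(x)$, and *critical* if $\partial h(x)\cap\partial g_C(x)\ne\emptyset$. These points form the sets $\mathcal S_2$ and $\mathcal S_3$, respectively. Every local solution in $D$ is stationary.

**Definition 2.1.** A set $V\subset X^*$ is a *slope set* of $h$ if there is a function $\beta:V\to\mathbb R$ such that
$$h(x)=\max_{v\in V}\,[\langle v,x\rangle+\beta(v)]\quad\text{for all }x\in\operatorname{dom}h.\tag{2.2}$$
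It has *rank at most $n$* if it lies in an affine subspace of dimension $n\ge1$.

Generalized polyhedral convex functions have finite slope sets. We call $(x,\xi)\in D\times V$ a *critical pair* if $\xi\in\partial h(x)\cap\partial g_C(x)$, and we denote by $\mathcal S_V$ the set of all $x$ occurring in such pairs. A maximizer in (2.2) belongs to $\partial h(x)$, so
$$\mathcal S_2\subset\mathcal S_V\subset\mathcal S_3 .$$
Thus $\mathcal S_V$ consists of the points at which the DC algorithm [12] can stall when its subgradients are taken from $V$.

Suppose that $V$ has rank at most $n$. Subtracting one element of $V$ from both $g$ and $h$, we may assume that $V$ lies in the span of linearly independent functionals $e_1^*,\dots,e_n^*$. We identify this span with $\mathbb R^n$ and put $\pi x=(\langle e_i^*,x\rangle)_{i=1}^n$. Then $\langle\xi,x\rangle=\langle\xi,\pi x\rangle$.

### 2.2 Dimensions and convex bodies

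We write $B$ for the closed unit ball of $\mathbb R^n$, $\operatorname{vol}$ for volume, and $\mathcal L^1$ for Lebesgue outer measure on $\mathbb R$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided estimates up to positive constant factors.

Hausdorff measure, content, and dimension are denoted by $\mathcal H^\alpha$, $\mathcal H^\alpha_\infty$, and $\dim_H$. The *packing dimension* $\dim_PE$ is the infimum of all $d$ such that $E$ is a countable union of sets, each of which can be covered by $O(r^{-d})$ sets of diameter at most $r$ for $0<r\le1$. Both dimensions are countably stable; see [5].

By John's theorem [7], every convex body $P\subset\mathbb R^n$ satisfies
$$c+W\subset P\subset c+nW\tag{2.3}$$
for some point $c$ and some ellipsoid $W$ centered at $0$. Let $b_i(P)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $P$. This quantity is monotone in $P$. If $a_1\ge\dots\ge a_n$ are the semi-axes of $W$, then $a_i\le b_i(P)\le na_i$. Hence, with constants depending only on $n$,
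$$\operatorname{vol}(P+\tau B)\asymp\prod_{i=1}^n\max\{b_i(P),\tau\}\qquad(\tau>0).\tag{2.4}$$

### 2.3 Approximate subdifferentials

For a convex function $u:\mathbb R^n\to\mathbb R$ with conjugate $u^*$, put
$$G(\xi,q)=u(\xi)+u^*(q)-\langle q,\xi\rangle\ge0,\qquad \partial_\varepsilon u(\xi)=\{q\mid G(\xi,q)\le\varepsilon\}.$$
For $q,q'\in\operatorname{dom}u^*$, one has
$$G(\xi,q')+G(\eta,q)=G(\xi,q)+G(\eta,q')+\langle q-q',\xi-\eta\rangle.\tag{2.5}$$
If $p\in\partial u(\xi)$, then $G(\eta,p)=u(\eta)-u(\xi)-\langle p,\eta-\xi\rangle$. Moreover, the convexity of $G(\xi,\cdot)$ gives
$$\partial_{t\varepsilon}u(\xi)\subset p+t\,(\partial_\varepsilon u(\xi)-p)\qquad(t\ge1).\tag{2.6}$$

**Lemma 2.2.** *Let $p\in\partial u(\xi)$ and $\varepsilon>0$. If $\langle q-p,z\rangle<\varepsilon$ for all $q\in\partial_\varepsilon u(\xi)$, then $G(\xi+z,p)\le\varepsilon$.*

*Proof.* Take $q\in\partial u(\xi+z)$ and put $m=\langle q-p,z\rangle$. By (2.5), $G(\xi,q)+G(\xi+z,p)=m$. If $m>\varepsilon$, then (2.6) gives $p+(\varepsilon/m)(q-p)\in\partial_\varepsilon u(\xi)$, which contradicts the hypothesis. So $m\le\varepsilon$. $\square$

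## 3 Critical Values of DC Functions

In this section, $\varphi,\psi:\mathbb R^n\to\mathbb R$ are convex, $F=\varphi-\psi$, and $E$ is any set such that
$$\partial\varphi(\xi)\cap\partial\psi(\xi)\neq\emptyset\quad\text{for all }\xi\in E.\tag{3.1}$$
Every set of Clarke critical points of $F$ has this property.

It suffices to prove the two theorems below for bounded sets, so let $E\subset kB$. After changing $\varphi$ and $\psi$ outside $(k+1)B$, we may assume that they are convex and globally Lipschitz. We apply the notation of Subsection 2.3 to
$$u=\varphi+\psi+\kappa,\qquad\kappa(\xi)=\max_{|q|\le k+1}\big[\langle q,\xi\rangle-\tfrac12|q|^2\big].$$
Let $R$ be a Lipschitz constant of $u$. For $\xi\in E$, choose $y_\xi\in\partial\varphi(\xi)\cap\partial\psi(\xi)$ and put $p_\xi=2y_\xi+\xi\in\partial u(\xi)$.

Consider the nonnegative number $\varphi(\eta)-\varphi(\xi)-\langle y_\xi,\eta-\xi\rangle$ and its analogue for $\psi$. Their difference is $F(\eta)-F(\xi)$, and their sum is at most $G(\eta,p_\xi)$. Therefore
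$$|F(\eta)-F(\xi)|\le G(\eta,p_\xi)\qquad(\xi\in E,\ \eta\in\mathbb R^n).\tag{3.2}$$
Since $\kappa^*(q)=\frac12|q|^2$ on $(k+1)B$, we also have
$$p_\xi+\sqrt\varepsilon\,B\subset\partial_\varepsilon u(\xi)\subset RB\qquad(\xi\in E,\ 0<\varepsilon\le1).\tag{3.3}$$

Put $L=16n+3$. We call $A\subset E$ an *$\varepsilon$-cluster with center $\xi\in E$* if $\partial_\varepsilon u(\eta)\subset\partial_{L\varepsilon}u(\xi)$ for every $\eta\in A$. In that case $G(\xi,p_\eta)\le L\varepsilon$ for $\eta\in A$, so (3.2) yields
$$\operatorname{diam}F(A)\le2L\varepsilon.\tag{3.4}$$

**Lemma 3.1.** *Let $A\subset E$ have diameter at most $r$, and let $0<\varepsilon\le1$. Suppose that the sets*
$$Z(\xi)=\partial_\varepsilon u(\xi)+(\varepsilon/r)B,\qquad\xi\in A,$$
*have volume at least $v>0$ and lie in a common set of finite volume $w$. Then $A$ is a union of at most $(2n)^nw/v$ $\varepsilon$-clusters with centers in $A$.*

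*Proof.* Choose $c_\xi$ and $W_\xi$ as in (2.3) for $Z(\xi)$. Select a maximal family of points $\xi\in A$ whose ellipsoids $c_\xi+\frac12W_\xi$ are pairwise disjoint. It has at most $(2n)^nw/v$ members. For each $\eta\in A$, there are a selected $\xi$ and a point
$$q_0\in(c_\eta+\tfrac12W_\eta)\cap Z(\xi).$$
We show that $\partial_\varepsilon u(\eta)\subset\partial_{L\varepsilon}u(\xi)$.

By (2.5) and $|\xi-\eta|\le r$, we have $\langle q-q',\xi-\eta\rangle\ge-4\varepsilon$ for all $q\in Z(\xi)$ and $q'\in Z(\eta)$. Taking $q=q_0$ and $q'=q_0\pm\frac12z$ gives
$$|\langle z,\xi-\eta\rangle|\le8\varepsilon\quad\text{for all }z\in W_\eta.$$
Choose $q_1\in\partial_\varepsilon u(\xi)$ with $|q_1-q_0|\le\varepsilon/r$, and let $q'\in\partial_\varepsilon u(\eta)$. Since $q_0-q'\in2nW_\eta$, we obtain $\langle q_1-q',\xi-\eta\rangle\le(16n+1)\varepsilon$. Now (2.5) with $q=q_1$ gives $G(\xi,q')\le(16n+3)\varepsilon$. $\square$

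Our first theorem applies this lemma along a chain of scales and then averages over the scales.

**Theorem 3.2.** *If $E\subset\mathbb R^n$ satisfies (3.1) and $d=\dim_PE$, then*
$$\dim_HF(E)\le\frac{nd}{n+d}.$$

*Proof.* After increasing $d$ by an arbitrarily small amount and splitting $E$ into countably many parts, we may assume that $E$ is covered by $O(r^{-d})$ sets of diameter at most $r$ for every $r\le1$. Suppose that $\mathcal H^\alpha_\infty(F(E))>0$ for some $\alpha\in(0,1)$. We must show that $d\ge n\alpha/(n-\alpha)$.

Put $\lambda=n^2/(n-\alpha)^2$ and fix an integer $J>\lambda+1$. Let $\Lambda\ge R$ be large, and set $\varepsilon_j=\Lambda^{-j}$ for $0\le j\le J$. Implied constants may depend on $J$, but not on $\Lambda$ or on the variable $s$ below. The symbol $o(1)$ refers to $\Lambda\to\infty$.

For $\xi\in E$, round each number $b_i(\partial_{\varepsilon_j}u(\xi))$ down to an integer power of $2$. By (3.3), only $O((\log\Lambda)^{n(J+1)})$ arrays can result. Hence there is a set $E'\subset E$ with
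$$\mathcal H^\alpha_\infty(F(E'))\ge\Lambda^{-o(1)}\tag{3.5}$$
on which the rounded numbers are constants $\Lambda^{-\beta_{ij}}$. By (3.3) and monotonicity, $-1\le\beta_{i0}\le0$ and $\beta_{i0}\le\beta_{i1}\le\dots\le\beta_{iJ}$. By (2.4),
$$\operatorname{vol}\big(\partial_{\varepsilon_j}u(\xi)+\Lambda^{-y}B\big)\asymp\Lambda^{-\sum_i\min\{\beta_{ij},\,y\}}\qquad(\xi\in E',\ y\in\mathbb R).\tag{3.6}$$
Define
$$\Delta_{ij}(s)=\min\{\beta_{ij},j-s\}-\min\{\beta_{i,j-1},j-s\}.$$

**Claim 1.** *Uniformly for real $s\ge1$ and $t\in\{1,\dots,J\}$,*
$$\alpha t\le ds+\sum_{i=1}^n\sum_{j=1}^t\Delta_{ij}(s)+o(1).\tag{3.7}$$

Put $r=\Lambda^{-s}$ and split $E'$ into $O(\Lambda^{ds})$ sets of diameter at most $r$. We subdivide these sets by Lemma 3.1 successively, with $\varepsilon=\varepsilon_1,\dots,\varepsilon_t$, keeping $r$ fixed.

At step $j\ge2$, the set $A$ being subdivided is an $\varepsilon_{j-1}$-cluster with some center $\xi\in E'$. By (2.6), all the sets $\partial_{\varepsilon_j}u(\eta)+\Lambda^{s-j}B$ with $\eta\in A$ lie in
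$$p_\xi+L\big(\partial_{\varepsilon_{j-1}}u(\xi)-p_\xi\big)+\Lambda^{s-j}B.$$
By (3.6), this set has volume $\lesssim\Lambda^{-\sum_i\min\{\beta_{i,j-1},\,j-s\}}$. At step $j=1$, use $RB+\Lambda^{s-1}B$ instead. It obeys the same bound because $\beta_{i0}\le0$.

Using (3.6) again for the lower volume bound, we see that step $j$ multiplies the number of sets by $O(\Lambda^{\sum_i\Delta_{ij}(s)})$. After step $t$, the image of each set under $F$ has diameter at most $2L\Lambda^{-t}$ by (3.4). Comparison with (3.5) proves the claim.

**Claim 2.** *For each $i$,*
$$\int_1^{J/\lambda}\ \sum_{j=1}^{\lceil\lambda s\rceil}\Delta_{ij}(s)\,\frac{\mathrm ds}{s^2}\le3+(\sqrt\lambda-1)^2\log J.$$

The number $\Delta_{ij}(s)$ is the length of $\{y\in[\beta_{i,j-1},\beta_{ij})\mid y\le j-s\}$, and the intervals $[\beta_{i,j-1},\beta_{ij})$ are disjoint subsets of $[-1,\infty)$. Fix $y$ in the $j$-th interval and integrate first in $s$. The contributing values satisfy
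$$s\ge1,\qquad (j-1)/\lambda<s\le j-y.$$
Their contribution is at most $1$, and it vanishes if $y>J$. If $y\ge2$ and such values exist, the contribution is at most
$$\frac{\lambda}{j-1}-\frac1{j-y}\le\frac{(\sqrt\lambda-1)^2}{y-1},$$
by the Cauchy–Schwarz inequality and the identity $(y-1)+(j-y)=j-1$. Integration over $y\in[-1,J]$ proves the claim.

Now take $t=\lceil\lambda s\rceil$ in (3.7), divide by $s^2$, and integrate over $[1,J/\lambda]$. Claim 2 gives
$$(\alpha\lambda-d)\log(J/\lambda)\le3n+n(\sqrt\lambda-1)^2\log J+o(1).$$
Letting first $\Lambda\to\infty$ and then $J\to\infty$, we get
$$d\ge\alpha\lambda-n(\sqrt\lambda-1)^2=\frac{n\alpha}{n-\alpha}.\qquad\square$$

A bound on the Hausdorff dimension does not control all scales, so this averaging is unavailable. In $\mathbb R^3$, an estimate at a single scale replaces it.

**Theorem 3.3.** *If $E\subset\mathbb R^3$ satisfies (3.1) and $\dim_HE<5/4$, then $\mathcal L^1(F(E))=0$.*

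*Proof.* We prove the following estimate. If $A\subset E$ is covered by $M\ge1$ sets of diameter at most $r$, where $Mr^{5/4}\le1$, then
$$\mathcal L^1(F(A))\lesssim(Mr^{5/4})^{1/2},\tag{3.8}$$
with a constant independent of $A$, $M$, and $r$.

This estimate implies the theorem. Indeed, choose $s$ with $\dim_HE<s<5/4$. For any $j_0$, the set $E$ has a cover by balls of diameters $2^{-j}$, $j\ge j_0$, with at most $2^{js}$ balls of diameter $2^{-j}$. So $\mathcal L^1(F(E))\lesssim\sum_{j\ge j_0}2^{-j(5/4-s)/2}$, which tends to $0$ as $j_0\to\infty$.

To prove (3.8), put
$$\varepsilon=r^{3/2},\qquad\tau=\varepsilon/r=r^{1/2},\qquad v=M^{-1/2}r^{7/8}.$$
Let $\Xi\subset A$ be a finite set such that the values of $F$ at any two of its points differ by more than $4\varepsilon$. By (3.2), the closed convex sets
$$S_\xi=\{\eta\mid G(\eta,p_\xi)\le2\varepsilon\},\qquad\xi\in\Xi,$$
are pairwise disjoint.

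For $\xi\in\Xi$, let $W_\xi$ be an ellipsoid as in (2.3) for $\partial_\varepsilon u(\xi)$, with semi-axes $a_1\ge a_2\ge a_3$. By (3.3), $a_3\ge\sqrt\varepsilon/3$. Let $T_\xi$ be the centered ellipsoid with the same principal directions and with semi-axes $\varepsilon/(12\max\{a_i,\tau\})$. Then $T_\xi\subset(r/12)B$. Since $\partial_\varepsilon u(\xi)-p_\xi\subset6W_\xi$, Lemma 2.2 gives
$$G(\cdot,p_\xi)\le\varepsilon\quad\text{on }\xi+T_\xi.\tag{3.9}$$
In particular, the sets $\xi+T_\xi$ are disjoint. Each lies in one of $M$ fixed closed cubes of side $3r$ with edges parallel to the axes. We count three kinds of points of $\Xi$.

*Case 1: $a_1a_2a_3\ge v$.* Apply Lemma 3.1 to these points, with $1+\operatorname{diam}E$ in place of $r$ and with $(R+1)B$ as the common set. They form $O(1/v)$ clusters, and each cluster has $O(1)$ points by (3.4). Their number is therefore $O(M^{1/2}r^{-7/8})$.

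*Case 2: $a_1a_2a_3<v$ and $a_2\ge\tau$.* Since $\sqrt\varepsilon\le\min\{\tau,3a_3\}$, we have $\max\{a_3,\tau\}\le3a_3\tau/\sqrt\varepsilon$. Hence
$$\operatorname{vol}T_\xi\gtrsim\frac{\varepsilon^{7/2}}{\tau v}=\frac{r^{19/4}}{v}.$$
The cubes have total volume $O(Mr^3)$. So the number of these points is $O(Mvr^{-7/4})=O(M^{1/2}r^{-7/8})$.

*Case 3: $a_2<\tau$.* Now $T_\xi$ contains a planar disc of radius $r/12$. Its projection onto some coordinate plane therefore has area $\gtrsim r^2$.

Fix one of the cubes and a line $\ell$ parallel to an axis, meeting the cube in a segment $\sigma$. Suppose that $\sigma$ meets $N\ge3$ of the sets $\xi+T_\xi$. The corresponding intervals $I_\xi=\ell\cap S_\xi$ are disjoint, so all but at most two lie in $\sigma$. On each interval lying in $\sigma$, the function $G(\cdot,p_\xi)$ equals $2\varepsilon$ at both ends and is at most $\varepsilon$ somewhere between them, by (3.9). Thus the slope of $u$ along $\ell$ increases by at least $\varepsilon/|I_\xi|$ inside $I_\xi$. The total increase is at most $2R$. Summing over these intervals, we find
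$$(N-2)^2\le\Big(\sum|I_\xi|\Big)\Big(\sum|I_\xi|^{-1}\Big)\le\frac{6Rr}{\varepsilon}.$$
So $N\lesssim r^{-1/4}$. Integrating over the lines in the three coordinate directions shows that the cube contains $O(r^{-1/4})$ sets $\xi+T_\xi$ of Case 3. This case therefore has $O(Mr^{-1/4})$ points.

Altogether,
$$\varepsilon\,\#\Xi\lesssim(Mr^{5/4})^{1/2}+Mr^{5/4}.$$
For a maximal $\Xi$, the set $F(A)$ is covered by $\#\Xi$ intervals of length $8\varepsilon$. This proves (3.8). $\square$

## 4 Stationary Sets of DC Problems

We return to problem (2.1) and fix a slope set $V$ of $h$.

**Lemma 4.1.** (a) *Any two critical pairs $(x,\xi)$ and $(y,\eta)$ satisfy*
$$|f(x)-f(y)|\le\langle\xi-\eta,x-y\rangle.\tag{4.1}$$

(b) *If $V$ has rank at most $n$, then $f(\mathcal S_V)$ is a countable union of sets $(\varphi-\psi)(E)$, where $\varphi,\psi:\mathbb R^n\to\mathbb R$ are convex and $E\subset V$ satisfies (3.1).*

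*Proof.* (a) The inequalities $g(y)-g(x)\ge\langle\xi,y-x\rangle$ and $h(y)-h(x)\le\langle\eta,y-x\rangle$ give $f(x)-f(y)\le\langle\xi-\eta,x-y\rangle$. Interchanging the pairs gives (4.1).

(b) Let $Z_k$ be the set of critical pairs with $|\pi x|\le k$, and let $E$ be the set of their second components. If $Z_k\ne\emptyset$, define
$$\varphi(\eta)=\sup_{(x,\xi)\in Z_k}[\langle\eta,\pi x\rangle-h(x)],\qquad\psi(\eta)=\sup_{(x,\xi)\in Z_k}[\langle\eta,\pi x\rangle-g(x)].$$
For $(x,\xi)\in Z_k$ and $\eta=\xi$, both suprema are attained at $x$. Hence $\varphi$ and $\psi$ are finite, convex, and $k$-Lipschitz. Moreover, $\pi x\in\partial\varphi(\xi)\cap\partial\psi(\xi)$ and $\varphi(\xi)-\psi(\xi)=f(x)$. Take the union over $k\in\mathbb N$. $\square$

**Theorem 4.2.** *If $V$ has rank at most $n$ and $d=\dim_PV$, then, for all $g$ and $C$,*
$$\dim_Hf(\mathcal S_2)\le\dim_Hf(\mathcal S_V)\le\frac{nd}{n+d}.$$

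*Proof.* Apply Theorem 3.2 to each set in Lemma 4.1(b). $\square$

We can now give the positive half of the answer to our question.

**Theorem 4.3.** *Suppose that one of the following conditions holds.*

(a) *$V$ has rank at most $n$, where $n\ge2$, and $\dim_PV<n/(n-1)$.*

(b) *$V$ has rank at most $3$ and $\dim_HV<5/4$.*

(c) *$V$ has $\sigma$-finite $\mathcal H^1$-measure, and either $V$ has finite rank or $X$ is a separable normed space and $X^*$ carries the dual norm.*

(d) *$V$ has rank at most $2$.*

*Then $\mathcal L^1(f(\mathcal S_V))=0$ for all $g$ and $C$. If $V$ is also bounded, then $f$ is constant on every connected subset of $\mathcal S_V$, and in particular on every connected component of $\mathcal S_2$.*

*Proof.* Under (a), Theorem 4.2 gives $\dim_Hf(\mathcal S_V)<1$. Under (b), use Lemma 4.1(b) and Theorem 3.3.

For the rest of the proof, put $\|x\|=|\pi x|$ if $V$ has finite rank, and otherwise use the norm of $X$. In both cases, $\|\cdot\|$ is a continuous seminorm for which $X$ is separable.

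Under (c), it suffices to consider the critical pairs with $\|x\|\le k$ and with $\xi$ in a fixed set of finite $\mathcal H^1$-measure. Let $E$ be the set of their second components. By (4.1), the formula $F(\xi)=f(x)$ defines a $2k$-Lipschitz function on $E$. Given $\varepsilon>0$, cover $X$ by countably many sets $X_l$ of diameter at most $\varepsilon$. Let $E_l$ be the closure in $E$ of the set of slopes paired with points of $X_l$. By (4.1) and continuity, $F$ is $\varepsilon$-Lipschitz on $E_l$. The sets $E_l\setminus\bigcup_{j<l}E_j$ form a Borel partition of the metric space $E$, so $\mathcal L^1(F(E))\le\varepsilon\mathcal H^1(E)$. Let $\varepsilon\to0$.

Under (d), take $\varphi,\psi,E$ from Lemma 4.1(b) with $n=2$. At the points of $E$ where both functions are differentiable, $\varphi-\psi$ has derivative zero. The image of these points is null by the planar theorem [11, Corollary 4.5] quoted in the introduction. The points where a convex function on $\mathbb R^2$ is not differentiable lie on countably many Lipschitz curves [16]. So the argument for (c) applies to the rest of $E$.

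Finally, if $V$ is bounded, then (4.1) gives $|f(x)-f(y)|\le(\operatorname{diam}V)\|x-y\|$ on $\mathcal S_V$. The image of a nonempty connected subset is therefore an interval of measure zero, that is, a point. $\square$

**Remark 4.4.** For finite $V$, case (c) recovers the constancy assertions of [6, Theorems 4.5 and 4.6]. For general $h$, the question is only of interest for stationary points, not for local solutions, as long as $f$ is continuous. Indeed, each set $\{f\ge c\}$ is then both relatively open and relatively closed in the local solution set, so constancy on its components is automatic.

**Example 4.5.** Let $V\subset\mathbb R^n$ be nonempty and compact. Put $g(x)=\frac12|x|^2$ and $h(x)=\max_{v\in V}[\langle v,x\rangle-\frac12|v|^2]$, so that $f=\frac12\operatorname{dist}^2(\cdot,V)$. If $\xi$ is a nearest point of $V$ to $x$, and $x$ is the projection of $\xi$ onto $C$, then $(x,\xi)$ is a critical pair. Hence the distances at which alternating projections between $V$ and $C$ can stall form a set of Hausdorff dimension at most $nd/(n+d)$, where $d=\dim_PV$.

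## 5 Sharpness of the Thresholds

All examples have $X=C=\mathbb R^n$ and come from one construction. Put $Q=[0,1]^n$, $a=(0,\dots,0)$, and $b=(1,\dots,1)$. Fix a smooth function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Let $\Theta(\xi)=\theta(\xi_1)$.

A *pattern* consists of the following data:

- integers $m_1,\dots,m_n\ge1$ with $N:=m_1\cdots m_n\ge2$;
- ratios $\lambda_i\in(0,\frac12]$ with $m_i\lambda_i<1$;
- a number $\rho\in(0,1/N]$.

The pattern is *full* if $n\ge3$ and $\rho=1/N$. For each $i$, choose $m_i$ disjoint closed intervals of length $\lambda_i$ in $(0,1)$. Their products are disjoint boxes $A_1Q,\dots,A_NQ$, where each $A_l$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ followed by a translation.

**Lemma 5.1.** *For each pattern, there is a smooth function $\Psi$ with compact support in $\operatorname{int}Q$ such that*
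$$\Theta+\Psi=\frac{l-1}{N}+\rho\,\Theta\circ A_l^{-1}\quad\text{on }A_lQ\qquad(1\le l\le N).\tag{5.1}$$
*For a full pattern, one can also arrange that $\nabla(\Theta+\Psi)=0$ on polygonal paths $\gamma_0,\dots,\gamma_N\subset Q$ that miss the interiors of the boxes. Here $\gamma_0$ joins $a$ to $A_1a$, the path $\gamma_l$ joins $A_lb$ to $A_{l+1}a$ for $0<l<N$, and $\gamma_N$ joins $A_Nb$ to $b$.*

*Proof.* The first assertion follows by using cutoff functions. Suppose that the pattern is full. The open set $U=\operatorname{int}Q\setminus\bigcup_lA_lQ$ is connected. Since $n\ge3$, it stays connected when finitely many segments are removed. Attach to the required endpoints disjoint short segments pointing into $U$, and then join them in pairs successively. This gives pairwise disjoint paths that lie in $U$ except for their endpoints.

Prescribe the function $\Theta$ near $\mathbb R^n\setminus\operatorname{int}Q$, the right-hand side of (5.1) near $A_lQ$, and the constant $l/N$ near $\gamma_l$. These closed sets meet only at endpoints of the paths. Near each endpoint the prescriptions agree, because $\rho=1/N$ and $\Theta$ is constant near $a$ and near $b$. A partition of unity gives a smooth function $\Theta+\Psi$ satisfying all of them. $\square$

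Fix such a function $\Psi$ for each pattern. The *cost* of the pattern is the maximum of $1$ and the suprema of $|\Psi|$, $|\nabla\Psi|$, and $\|\nabla^2\Psi\|$.

Now take a sequence of patterns, with data $m_{ik},\lambda_{ik},\rho_k,N_k,A^{(k)}_l,\Psi_k$ and costs $c_k$ for $k\ge1$. For $k\ge0$, put
$$M_{ik}=\prod_{j\le k}m_{ij},\qquad\ell_{ik}=\prod_{j\le k}\lambda_{ij},\qquad\varepsilon_k=\prod_{j\le k}\rho_j,\qquad\omega_k=\max_i\frac{\varepsilon_kM_{ik}}{\ell_{ik}}.$$
The *boxes of level $k$* are the sets $AQ$ with $A=A^{(1)}_{l_1}\circ\dots\circ A^{(k)}_{l_k}$. Their union is a product $\prod_iK_{ik}$, where $K_{ik}$ consists of $M_{ik}$ intervals of length $\ell_{ik}$. Define
$$K=\bigcap_k\prod_iK_{ik},\qquad Y=\Big\{\sum_{k\ge1}\varepsilon_{k-1}\frac{l_k-1}{N_k}\ \Big|\ 1\le l_k\le N_k\Big\}.$$

**Proposition 5.2.** *Suppose that*
$$\sum_{k\ge1}c_k\,\omega_{k-1}<\infty.\tag{5.2}$$
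*Then there are finite convex functions $g,h$ on $\mathbb R^n$, with $\nabla g$ Lipschitz, such that $V=K$ is a slope set of $h$ and $f(\mathcal S_2)\supset Y$. If all patterns are full, one can instead take a compact slope set $V$ consisting of $K$ and countably many segments, so that $\mathcal S_2$ also contains a path along which $f$ goes from $0$ to $1$.*

*Proof.* Let $H_k=\varepsilon_{k-1}\sum_A\Psi_k\circ A^{-1}$, the sum being over the boxes $AQ$ of level $k-1$. The summands have disjoint supports, so $|H_k|$ and $|\nabla H_k|$ are at most $c_k\omega_{k-1}$. By (5.2), the functions $F_k=\Theta+\sum_{j\le k}H_j$ converge in $C^1$ to a function $F$.

**Claim 1.** *One has $F(K)=Y$ and $\nabla F=0$ on $K$. In the full case, $\nabla F=0$ on a set $V$ as in the statement that contains a path from $a$ to $b$.*

By (5.1) and induction, on a box $AQ$ of level $k$ we have
$$F_k=\sum_{j\le k}\varepsilon_{j-1}\frac{l_j-1}{N_j}+\varepsilon_k\,\Theta\circ A^{-1}.$$
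Thus $F(K)=Y$, and $|\nabla F_k|\lesssim\omega_k\to0$ on $K$.

In the full case, let $V$ be the union of $K$ and all paths $A\gamma$, where $AQ$ has level $k-1$ and $\gamma$ is a path of the $k$-th pattern. On such a path, $\nabla F_k=0$. The path misses the supports of $H_j$ for $j>k$, so $\nabla F=0$ there as well.

Let $V_k$ be the union of the boxes of level $k$ and the paths of the first $k$ generations. These compact sets decrease to $V$, so $V$ is compact. Following the paths and the diagonals of the boxes gives a path in $V_k$ from $a$ to $b$. The next such path is obtained by replacing each diagonal, on its parameter interval, by a path in the same box. The diameters of the boxes tend to $0$, so these paths converge uniformly to a path in $V$.

**Claim 2.** *One has $F=\varphi-\psi$ with $\varphi,\psi$ strongly convex and of class $C^1$.*

Define convex functions $u_{ik}$ of one variable by $u_{ik}(0)=u_{ik}'(0)=0$ and
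$$u_{ik}''=c_k\,\varepsilon_{k-1}\,\ell_{i,k-1}^{-2}\,\mathbf 1_{K_{i,k-1}}.$$
Then $|u_{ik}'|\le c_k\omega_{k-1}$. The Hessian of $H_k$ vanishes outside the boxes of level $k-1$, and on these boxes
$$|\langle\nabla^2H_k\,z,z\rangle|\le c_k\varepsilon_{k-1}\sum_iz_i^2\,\ell_{i,k-1}^{-2}.$$
So $H_k(\xi)+\sum_iu_{ik}(\xi_i)$ is convex along every line. By (5.2), the functions
$$\psi(\xi)=(1+\sup|\theta''|)\,|\xi|^2+\sum_{k}\sum_iu_{ik}(\xi_i),\qquad\varphi=\psi+F$$
have the required properties.

Finally, put
$$g=\psi^*,\qquad h(x)=\max_{v\in V}[\langle v,x\rangle-\varphi(v)].$$
Since $\psi$ is strongly convex, $g$ is finite and has a Lipschitz gradient. Let $\xi\in V$ and $x=\nabla\psi(\xi)=\nabla\varphi(\xi)$. Then $\nabla g(x)=\xi$. The maximum defining $h(x)$ is attained only at $\xi$, and $V$ is compact, so $\partial h(x)=\{\xi\}$. Hence $x\in\mathcal S_2$ and $f(x)=\varphi(\xi)-\psi(\xi)=F(\xi)$. As $\nabla\psi$ is continuous, $F(a)=0$, and $F(b)=1$, the assertions follow from Claim 1. $\square$

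Cubic boxes suffice to show that Theorem 4.2 is sharp.

**Theorem 5.3.** *Let $0<d<n$ and $\alpha:=nd/(n+d)\le1$. There is a problem (2.1) on $\mathbb R^n$ with a compact slope set $V$ such that $\dim_PV=d$ and $\dim_Hf(\mathcal S_2)=\alpha$. If $n\ge3$ and $d=n/(n-1)$, one can also arrange that $f$ is not constant on a path in $\mathcal S_2$.*

*Proof.* For large $m$, the data $m_i=m$, $\lambda_i=2m^{-n/d}$, and $\rho=m^{-n/\alpha}$ form a pattern. At step $k$, use this pattern with $m=m(k)$, where $m(k)\to\infty$ so slowly that $c_k+m(k)=O(k)$. Since $n/\alpha=1+n/d$, we have $\omega_k=2^{-k}$. So (5.2) holds.

Put $P_k=N_1\cdots N_k$. Then $\log P_{k+1}/\log P_k\to1$ and $k/\log P_k\to0$. The set $K$ is covered by $P_k$ cubes of side $2^kP_k^{-1/d}$, whence $\dim_PK\le d$.

Choosing the digits $l_k$ independently and uniformly defines a probability measure on $Y$. The first $k$ digits determine one of $P_k$ intervals of length $\varepsilon_k=P_k^{-1/\alpha}$, and these intervals have disjoint interiors. So any interval of length at most $\varepsilon_k$ has measure at most $3\varepsilon_k^\alpha$. Since $\log\varepsilon_{k+1}/\log\varepsilon_k\to1$, the mass distribution principle [5] gives $\dim_HY\ge\alpha$.

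Proposition 5.2 now yields a problem with $\dim_PV\le d$ and $\dim_Hf(\mathcal S_2)\ge\alpha$. By Theorem 4.2, both inequalities are equalities. If $n\ge3$ and $d=n/(n-1)$, then $\alpha=1$ and the patterns are full. The added segments do not affect the packing dimension, because $d>1$. $\square$

To lower the Hausdorff dimension, we let the coordinate directions take turns in shrinking without branching.

**Theorem 5.4.** *Put $s_3=5/4$ and $s_4=1$. For $n\in\{3,4\}$, there is a problem (2.1) on $\mathbb R^n$ with a compact slope set $V$ such that $\dim_HV=s_n$ and $f$ is not constant on a path in $\mathcal S_2$.*

*Proof.* We use two kinds of full patterns.

- The pattern $\Pi_0$ has $m_l=4$ and $\lambda_l=1/8$ for all $l$.
- For $m\ge2$, the pattern $\Pi_{ij}(m)$ has $m_l=m$ and $\lambda_l=1/(2m)$ for $l\in\{i,j\}$. For the other indices, it has $m_l=1$ and $\lambda_l=m^{-2}$.

A pattern multiplies $\omega_k$ by at most $\max_l\rho m_l/\lambda_l$. This factor is at most $1/2$ for $\Pi_0$ and equals $2$ for $\Pi_{ij}(m)$.

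Arrange the patterns in stages $m=2,3,\dots$. Stage $m$ begins with $8\nu$ copies of $\Pi_0$, where $\nu=\nu_m$. It continues with these blocks, in the order given:

- for $n=3$: $4\nu$ copies of $\Pi_{12}(m)$, then $2\nu$ copies of $\Pi_{13}(m)$, then $\nu$ copies of $\Pi_{23}(m)$;
- for $n=4$: $4\nu$ copies of $\Pi_{12}(m)$, then $2\nu$ copies of $\Pi_{34}(m)$.

Let $c(m)$ be the largest cost of the patterns $\Pi_{ij}(m)$. Choose $\nu$ so large that $7\nu\,2^{-\nu}c(m)\le2^{-m}$ and that there are at most $2^\nu$ boxes at the start of the stage.

Each stage multiplies $\omega_k$ by at most $2^{-\nu}$, so $\omega_k\le2^{2-m}$ at the start of stage $m$. The copies of $\Pi_0$ in this stage therefore contribute $O(2^{-m})$ to the sum (5.2). During the remaining steps, $\omega_k\le2^{-\nu}$, so they contribute at most $2^{-m}$. Thus (5.2) holds, and Proposition 5.2 supplies the problem and the path.

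It remains to compute $\dim_HV$. Put $r=m^{-8\nu}$, and cover each coordinate factor of $K$ by intervals of a level at which their length is at most $r$. For $n=3$, the three blocks act as follows.

| coordinate | length is at most $r$ after | factor by which the blocks have multiplied the number of intervals |
|---|---|---|
| $3$ | the first block | $1$ |
| $2$ | the second block | $m^{4\nu}$ |
| $1$ | the third block | $m^{6\nu}$ |

The product of the factors is $m^{10\nu}=r^{-5/4}$. For $n=4$, coordinates $3$ and $4$ have length at most $r$ after the first block, with factor $1$. Coordinates $1$ and $2$ have length at most $r$ after the second block, with factor $m^{4\nu}$ each. The product is $r^{-1}$.

Taking into account the earlier stages and the copies of $\Pi_0$, we cover $K$ by at most $2^\nu4^{8n\nu}r^{-s_n}$ cubes of side $r$. Since $2^\nu4^{8n\nu}=r^{-o(1)}$ as $m\to\infty$, we get $\dim_HK\le s_n$. The rest of $V$ consists of countably many segments, so $1\le\dim_HV\le s_n$. For $n=3$, equality with $5/4$ follows from Theorem 4.3(b). $\square$

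**Remark 5.5.** An example on $\mathbb R^n$ transfers to any space $X$ with $\dim X\ge n$. Compose $g$ and $h$ with a continuous linear surjection $X\to\mathbb R^n$, and lift the path by a linear right inverse. In particular, the Hausdorff threshold is $1$ for every $n\ge4$. In an infinite-dimensional normed space, no bound greater than $1$ on $\dim_PV$ ensures constancy.

**Remark 5.6.** The functions $F$ in Proposition 5.2 show that the thresholds of Section 3 are sharp even for $C^1$ functions. Thus a connected critical set on which a DC function on $\mathbb R^3$ is not constant has Hausdorff dimension at least $5/4$ and packing dimension at least $3/2$, and each of these values is attained.

## 6 Conclusions

Constancy of a DC objective on the components of its stationary set depends on the thinness of the slope set of $h$, and it persists well beyond the polyhedral case. We have found the exact thresholds for Hausdorff and packing dimension in every finite rank, together with a sharp dimension bound for the stationary values. The results of Section 4 concern critical points at which a common subgradient belongs to $V$. At other points of $\mathcal S_3$, the common subgradients may be only convex combinations of slopes, and we have not determined the corresponding thresholds for the whole set $\mathcal S_3$.
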